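\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ed}{\mathsf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\begin{document}
\title{\textbf{The Sharp H\"older Exponent in the Central Limit Theorem for Functionals of a Stationary Semicircular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_t\}$ be a stationary semicircular sequence with a spectral density, and let $U$ be a centered square integrable function of odd Chebyshev rank $q\geq3$. The free central limit theorem for $\{U(X_t)\}$ is known when its covariances are absolutely summable. By Bernstein's theorem, this is the case when the spectral density $g$ of $\{U(X_t)\}$ is H\"older continuous with exponent larger than $1/2$. We show that the exact threshold is $1/q$. The central limit theorem holds whenever $g\in C^{1/q}$. On the other hand, we construct a sequence for which $g$ is strictly positive and belongs to $C^\alpha$ for all $\alpha<1/q$, but the central limit theorem fails. Both results also hold for Gaussian sequences and the Hermite rank.
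\end{abstract}

\noindent\textbf{AMS Subject Classifications:} 46L54 $\cdot$ 60F05 $\cdot$ 60G10 $\cdot$ 42A16

\section{Introduction}

The theorem of Breuer and Major \cite{BM} and of Giraitis and Surgailis \cite{GS} gives a central limit theorem for nonlinear functions of a stationary Gaussian sequence. Free versions for polynomials of a stationary semicircular sequence $\{X_t\}$ were proved in \cite{KNPS,NT}, and Wang \cite{W} treated continuous functions $U$. Suppose that the correlations of $\{X_t\}$ tend to zero, and let $\rho_U$ be the covariance function of the centered sequence $\{U(X_t)\}$. Theorem 4.5 of \cite{W} says that if
\begin{equation}\label{hyp}
\sum_{n\in\mathbb Z}|\rho_U(n)|<\infty\qquad\text{and}\qquad\sigma^2=\sum_{n\in\mathbb Z}\rho_U(n)\neq0,
\end{equation}
then $N^{-1/2}\sum_{t=1}^NU(X_t)$ converges to the semicircle law of variance $\sigma^2$. The last section of \cite{W} asks for a spectral approach in the free setting, in the spirit of Avram and Fox \cite{AF}.

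Condition \eqref{hyp} involves only the spectral density $g$ of $\{U(X_t)\}$: it says that $g$ has an absolutely convergent Fourier series and $g(0)>0$. In this paper we determine how much smoothness of $g$ is needed. Continuity is enough for the variance to be $g(0)N+o(N)$. By Bernstein's theorem \cite[Chapter VI]{Z}, any H\"older exponent larger than $1/2$ gives absolute convergence, and for general functions $1/2$ cannot be lowered.

The answer depends on the Chebyshev rank $q$ of $U$. If $q$ is even or $q=1$, continuity of $g$ suffices. These cases are easy, and we include them for completeness. For odd $q\geq3$ the threshold is $1/q$. Theorem \ref{pos} gives the central limit theorem for every exponent larger than $1/q$, and for the exponent $1/q$ itself when $\{X_t\}$ has a spectral density. Our main result, Theorem \ref{neg}, shows that this is sharp up to a power of a logarithm. We construct a sequence $\{X_t\}$ with a spectral density such that, for every $U$ of rank $q$, the function $g$ is almost constant and has modulus of continuity $O(h^{1/q}\log^C(1/h))$, and yet the central limit theorem fails. In this example $\sum\rho_U(n)$ converges to a positive number. Thus absolute convergence in \eqref{hyp} cannot be replaced by convergence. All the proofs apply to Gaussian sequences as well.

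In classical probability, central limit theorems under spectral assumptions go back to Sun \cite{S}; see also \cite{HS,CS,AF}. Examples of non-Gaussian limits under the normalization $\sqrt N$ are given in \cite{GS}. The spectral central limit theorem of Maini and Nourdin \cite{MN} goes beyond absolute summability for isotropic fields, but it excludes the odd ranks $q\geq3$. We know of no earlier result, classical or free, that identifies a critical smoothness of $g$.

Our criterion for the central limit theorem is a variant of the fourth moment theorems of \cite{NP05,KNPS}. Random point masses were used by K\"orner \cite{K} and by Chen and Seeger \cite{ChS} to construct measures with H\"older continuous convolution powers, and we borrow that idea. In our case the convolution power has to stay regular although it contains a sequence of narrow bumps of fixed height. To achieve this, we arrange random frequencies along cycles of length $q$ and choose their weights by a fixed point argument.

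Section 2 contains the preliminaries. The positive result is proved in section 3 and the example is constructed in section 4. Section 5 collects some consequences.

\section{Preliminaries}

\subsection{Notations}
Let $\rho$ be a real, even, positive definite function on $\mathbb Z$ with
\[
\rho(0)=1,\qquad\rho(n)\to0\quad(|n|\to\infty).
\]
Its spectral measure $\mu$ is defined by $\rho(n)=\int e^{in\lambda}d\mu(\lambda)$. Densities and $L^p$ norms on the circle refer to $d\lambda/2\pi$. We treat two cases together.
\begin{itemize}
\item In the \emph{free case}, $\{X_t\}$ is a centered semicircular family with covariance $\rho(s-t)$ in a tracial $W^*$-probability space. The $P_k$ are the Chebyshev polynomials of the second kind on $[-2,2]$, and $\kappa_m$ is the free cumulant.
\item In the \emph{classical case}, $\{X_t\}$ is a centered Gaussian family with the same covariance. The $P_k=H_k/\sqrt{k!}$ are the normalized Hermite polynomials, and $\kappa_m$ is the classical cumulant.
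\end{itemize}
A function of \emph{rank} $q\geq1$ is a real function $U=\sum_{k\geq q}c_kP_k$ with $c_q\neq0$ and $\|U\|^2=\sum c_k^2<\infty$. If $U$ is unbounded, then in the free case $U(X_t)$ is a square integrable affiliated operator. In both cases the covariance function of $\{U(X_t)\}$ is
\begin{equation}\label{rhoU}
\rho_U(n)=\sum_{k\geq q}c_k^2\rho(n)^k=\big(c_q^2+o(1)\big)\rho(n)^q\qquad(|n|\to\infty).
\end{equation}
We write $g$ for the function with Fourier coefficients $\rho_U(n)$, when it exists, and we put $S_N=\sum_{t=1}^NU(X_t)$. If $g$ is continuous, then $\Var(S_N)/N\to g(0)$ by Fej\'er's theorem.

We say that \emph{the central limit theorem holds} if the law of $N^{-1/2}S_N$ converges weakly to a centered semicircle law in the free case, or to a centered normal law in the classical case. Variance zero is allowed.

\subsection{The Diagram Formula}
Choose unit vectors $h_t$ in a real Hilbert space with $\langle h_s,h_t\rangle=\rho(s-t)$. Suppressing the dependence on $N$, set
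\[
F_k=N^{-1/2}\sum_{t=1}^NP_k(X_t),\qquad f_k=N^{-1/2}\sum_{t=1}^Nh_t^{\otimes k},\qquad\Gamma_l=\big(\rho(s-t)^l\big)_{1\leq s,t\leq N}.
\]
Then $\Var F_k=\|f_k\|^2$, and the matrices $\Gamma_l$ are positive semidefinite. Let $\otimes_l$ denote the contraction of $l$ pairs of tensor indices. We define
\[
\Lambda_N(k)=\sum_{l=1}^{k-1}\|f_k\otimes_lf_k\|^2=N^{-2}\sum_{l=1}^{k-1}\tr\big((\Gamma_l\Gamma_{k-l})^2\big).
\]

Consider a table with $m$ rows of lengths $k_1,\dots,k_m$. Let $\pi$ be a connected pairing of its entries with no pair inside a row, and let $l_{ab}$ be the number of pairs joining rows $a$ and $b$. Put
\[
\mathcal D(\pi)=N^{-m/2}\sum_{t_1,\dots,t_m=1}^N\ \prod_{a<b}\rho(t_a-t_b)^{l_{ab}}.
\]
In the free case, $\kappa_m(F_{k_1},\dots,F_{k_m})$ is the sum of $\mathcal D(\pi)$ over the non-crossing $\pi$ (see \cite{A} and \cite[Section 4]{W}). In the classical case it is $\prod_a(k_a!)^{-1/2}$ times the sum over all such $\pi$ (see \cite{PT}). We also use the inequality
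\begin{equation}\label{k4}
\kappa_4(F_k)\geq\Lambda_N(k).
\end{equation}
It is an equality in the free case \cite{KNPS}; for the classical case see \cite[Lemma 5.2.4]{NP}.

The number $\mathcal D(\pi)$ is a complete contraction of the tensors $f_{k_1},\dots,f_{k_m}$. We perform it one tensor at a time, starting with rows $a$ and $b$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{diag}
|\mathcal D(\pi)|\leq\|f_{k_a}\otimes_{l_{ab}}f_{k_b}\|\prod_{c\neq a,b}\|f_{k_c}\|\leq\prod_c\|f_{k_c}\|.
\end{equation}
Moreover, if $1\leq l<k$ and $l\leq k'$, then
\begin{equation}\label{mixed}
\|f_k\otimes_lf_{k'}\|^2=\langle f_k\otimes_{k-l}f_k,\ f_{k'}\otimes_{k'-l}f_{k'}\rangle\leq\Lambda_N(k)^{1/2}\|f_{k'}\|^2.
\end{equation}

\subsection{A Criterion for the Central Limit Theorem}
\begin{lemma}\label{block}
Suppose that $\sum_{L\leq n<2L}|\rho(n)|^k\to0$ as $L\to\infty$ and that $\|f_k\|$ is bounded in $N$. Then $\Lambda_N(k)\to0$.
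\end{lemma}
\begin{proof}
Let $1\leq l<k$. H\"older's inequality on dyadic blocks gives $\|\Gamma_l\|\leq\sum_{|n|<N}|\rho(n)|^l=o(N^{1-l/k})$. Therefore
\[
\tr\big((\Gamma_l\Gamma_{k-l})^2\big)\leq\|\Gamma_l\|\,\|\Gamma_{k-l}\|\tr(\Gamma_l\Gamma_{k-l})=o(N)\cdot N\|f_k\|^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{crit}
Let $U$ have rank $q$. Suppose that $\rho\in\ell^{q+1}$ and $\Var(S_N)/N\to\sigma^2<\infty$.
\begin{enumerate}
\item If $\Lambda_N(q)\to0$, then the central limit theorem holds with variance $\sigma^2$.
\item If $\limsup\Lambda_N(q)>0$, then along a subsequence $N^{-1/2}S_N$ converges to a law with finite and strictly positive fourth cumulant.
\end{enumerate}
\end{proposition}
\begin{proof}
For $k>q$, the number $\|f_k\|^2$ converges and is at most $\sum_n|\rho(n)|^{q+1}$. Hence $\Lambda_N(k)\to0$ by Lemma \ref{block}. Also $c_q^2\|f_q\|^2\leq\Var(S_N)/N$ is bounded. For $K\geq q$ let $V_K=\sum_{k=q}^Kc_kF_k$. Its moments are bounded in $N$ by \eqref{diag}. Its variance tends to a limit $\sigma_K^2\leq\sigma^2$, and $\sigma_K^2\to\sigma^2$. We have
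\begin{equation}\label{tail}
\sup_N\|N^{-1/2}S_N-V_K\|_2\to0\qquad(K\to\infty).
\end{equation}
By the resolvent identity, the Stieltjes transforms of two self-adjoint variables $V,V'$ differ at $z$ by at most $\|V-V'\|_2/(\operatorname{Im}z)^2$. So \eqref{tail} allows us to exchange the limits in $N$ and $K$.

Consider a connected diagram with $m\geq3$ rows. Let $a$ be a longest row, of length $k$, and let $b$ be a row joined to it. Then $l_{ab}<k$, since otherwise these two rows would form a connected component. By \eqref{diag} and \eqref{mixed}, $\mathcal D(\pi)\to0$ if $\Lambda_N(k)\to0$. Consequently
\begin{equation}\label{reduce}
\kappa_m(V_K)=c_q^m\kappa_m(F_q)+o(1)\qquad(m\geq3).
\end{equation}
In case 1 the same argument gives $\kappa_m(F_q)\to0$. Thus $V_K$ satisfies the central limit theorem with variance $\sigma_K^2$, and we conclude by \eqref{tail}.

In case 2, by \eqref{k4} and a diagonal argument, we can choose a subsequence along which every $\kappa_m(F_q)$ converges, $\lim\kappa_4(F_q)>0$, and the laws of $V_K$ and $N^{-1/2}S_N$ converge to some $\nu_K$ and $\nu$. By \eqref{reduce}, the cumulants of $\nu_K$ of order at least three do not depend on $K$. So the sixth moments of the $\nu_K$ are bounded. Since $\nu_K\to\nu$ weakly by \eqref{tail}, we get $\kappa_4(\nu)=c_q^4\lim\kappa_4(F_q)>0$.
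\end{proof}

\section{Central Limit Theorems under a H\"older Condition}

\begin{theorem}\label{pos}
Let $\rho(n)\to0$, let $U$ have rank $q$, and suppose that $\{U(X_t)\}$ has a continuous spectral density $g$. In both the free and the classical case, the central limit theorem holds with variance $g(0)$ under each of the following conditions.
\begin{enumerate}
\item $q$ is even or $q=1$.
\item $q\geq3$ is odd and $g\in C^\alpha$ for some $\alpha\in(1/q,1]$. In this case $\sum|\rho_U(n)|<\infty$.
\item $q\geq3$ is odd, $g\in C^{1/q}$, and $\mu$ is absolutely continuous.
\end{enumerate}
\end{theorem}

The proof rests on testing $g$ against the spectral measure of the underlying sequence.

\begin{lemma}\label{test}
Let $q$ be odd and $g\in C^\alpha$ with $0<\alpha\leq1$. Then
\[
\sum_{L\leq n<2L}\rho(n)^{q+1}\leq\varepsilon_LL^{-\alpha},
\]
where $\varepsilon_L$ is bounded. If $\mu$ is absolutely continuous, then we can take $\varepsilon_L\to0$.
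\end{lemma}
\begin{proof}
Let $\xi$ be a smooth, real, even function supported in $\{1/2\leq|t|\leq4\}$ and equal to $1$ on $[1,2]$. Put $K_L(\lambda)=\sum_n\xi(n/L)e^{in\lambda}$. This kernel has mean zero, and Poisson summation gives $|K_L(\lambda)|\leq CL(1+L|\lambda|)^{-3}$ on $[-\pi,\pi]$. Hence $\|K_L*g\|_\infty\leq CL^{-\alpha}$ and $\|K_L*\mu\|_1\leq C$. The kernel $K_L$ annihilates any given trigonometric polynomial when $L$ is large, so $\|K_L*\mu\|_1\to0$ if $\mu$ has a density.

By \eqref{rhoU}, $\rho(n)\rho_U(n)\geq\frac12c_q^2\rho(n)^{q+1}\geq0$ for large $|n|$, because $q+1$ is even. For large $L$, Parseval's identity gives
\[
\frac{c_q^2}{2}\sum_{L\leq n<2L}\rho(n)^{q+1}\leq\sum_n\xi(n/L)^2\rho(n)\rho_U(n)\leq\|K_L*\mu\|_1\|K_L*g\|_\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
We check the assumptions of part 1 of Proposition \ref{crit}. The variance converges to $g(0)$, so $\|f_q\|$ is bounded.

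If $q=1$, then $\rho_U\in\ell^2$, so $\rho\in\ell^2$ by \eqref{rhoU}, and $\Lambda_N(1)=0$. If $q$ is even, then $\rho_U(n)\geq0$ for large $|n|$ and the Fej\'er means of $\sum\rho_U(n)$ are bounded. So $\rho\in\ell^q$, and Lemma \ref{block} applies.

In cases 2 and 3, Lemma \ref{test} shows that $\rho\in\ell^{q+1}$. By H\"older's inequality it also gives
\[
\sum_{L\leq n<2L}|\rho(n)|^q\leq\varepsilon_L^{q/(q+1)}L^{(1-\alpha q)/(q+1)},
\]
where $\alpha=1/q$ in case 3. The right side tends to zero in both cases, so Lemma \ref{block} applies again. In case 2 it is summable over dyadic $L$, which gives $\rho_U\in\ell^1$.
\end{proof}

\section{A Counterexample below the Exponent $1/q$}

\subsection{The Statement of the Main Theorem}
\begin{theorem}\label{neg}
Let $q\geq3$ be odd and let $0<\varepsilon<1$. There are a constant $C$ and a covariance function $\rho$, whose spectral measure has a density bounded below by $1/2$, with the following properties. They hold for every $U$ of rank $q$, in both the free and the classical case.
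\begin{enumerate}
\item $|\rho_U(n)|\leq C\|U\|^2n^{-1}(\log n)^C$ for $n\geq3$.
\item The sequence $\{U(X_t)\}$ has a continuous spectral density $g$. For all $\lambda$ and $0<h\leq1/3$,
\[
\big|g(\lambda)-\|U\|^2\big|\leq\varepsilon\|U\|^2,\qquad|g(\lambda+h)-g(\lambda)|\leq C\|U\|^2h^{1/q}\big(\log(1/h)\big)^C.
\]
In particular, $\sum_n\rho_U(n)$ converges to $g(0)>0$, and $\Var(S_N)/N\to g(0)$.
\item Along a subsequence, $N^{-1/2}S_N$ converges to a law with strictly positive fourth cumulant. Hence the central limit theorem fails.
\end{enumerate}
\end{theorem}

We describe the idea first. The covariance is built from a random positive definite function $r$, which is a sum over dyadic scales $2^j$. At a sparse set of scales we insert two terms, with weights $A_j$ and $G_j$, which keep $\Lambda_N(q)$ away from zero when $N$ is comparable to $2^j$. They create a bump of fixed height, at frequencies of order $2^{-j}$, in the Fourier series of $r^q$. At every scale we insert a further term, indexed by a cycle of length $q$, and these terms fill the gaps between the bumps. Their weights are chosen so that $\E r(n)^q$ decays exponentially. The fluctuations of $r(n)^q$ around its mean then determine the H\"older exponent.

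\subsection{Notations}
For a function on $\mathbb R$, let $\hat h(\lambda)=\int h(t)e^{-i\lambda t}dt$. Fix an even Schwartz function $\psi$ with $\psi(0)=1$ such that $\hat\psi$ is nonnegative and supported in $[-1,1]$. Put $\gamma(t)=\psi(t)\cos(2qt)$. The Fourier transform of $\gamma\psi^{q-1}$ is bounded and supported in $\{q\leq|s|\leq3q\}$. So we can fix $\epsilon_0>0$ with
\begin{equation}\label{eps}
\epsilon_0\,\widehat{\gamma\psi^{q-1}}(s)\leq\frac{3s^2}{(1+s^2)(1+4s^2)}\qquad(s\in\mathbb R).
\end{equation}
Fix also a smooth function $\chi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\chi(t/2^j)=1$ for $t>0$.

Let $j_0\geq4$ be a large integer, to be chosen in Steps 2 and 3. The index $j$ runs over the integers $j\geq j_0$, and $J$ is the set of those $j$ that are powers of $4$. Until $j_0$ is chosen, constants $C$ depend only on $q,\psi,\chi,\epsilon_0$.

\medskip\noindent\textbf{The random variables.}
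Consider the graph whose components are a cycle of length $q$ for every $j$, and a single edge $\ed_j$ for every $j\in J$. The vertices and edges of these components are said to have level $j$. To each vertex $u$ of level $j$ we attach a family $\Theta_u$ of
\[
d_j=\lceil j^{-6}2^{j/q}\rceil
\]
random angles. All the angles are independent and uniform on the circle, and $\E$ is the expectation over them. For a vertex $u$ and an edge $\ed=\{u,u'\}$ of level $j$, set
\[
Z_u(n)=d_j^{-1/2}\sum_{\theta\in\Theta_u}e^{in\theta},\qquad
Y_\ed(n)=\operatorname{Re}\big(Z_u(n)\overline{Z_{u'}(n)}\big)=\frac1{d_j}\sum_{\theta\in\Theta_u,\ \theta'\in\Theta_{u'}}\cos n(\theta-\theta').
\]
The joint law of these variables is the same for all integers $n\neq0$. We write $Z_u$ and $Y_\ed$ for their values at $n=1$. We have $\E Z_u^2=0$, $\E|Z_u|^2=1$, $\E Y_\ed^2=1/2$ and $|Y_\ed(n)|\leq d_j$. Khintchine's inequality gives
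\begin{equation}\label{khin}
\|Z_u\|_s\leq C\sqrt s,\qquad\|Y_\ed\|_s\leq Cs\qquad(s\geq2).
\end{equation}
In particular, the numbers $m_j=\E Y_{\ed_j}^{q-1}$, $j\in J$, satisfy $2^{-(q-1)/2}\leq m_j\leq C$.

\medskip\noindent\textbf{The space of corrections.}
For $t>0$ write $\ell=\log_2t$ and $D=t\,d/dt$, and let
\[
[h]=|h|+|Dh|+\tfrac12|D^2h|.
\]
This is a function of $t$. It commutes with dilations and satisfies $[h_1h_2]\leq[h_1][h_2]$. Let $\mathcal X$ be the Banach space of real $C^2$ functions $x$ on $I=[2^{j_0-1},\infty)$ with
\[
\|x\|=\sup_{t\in I}\ t\,\ell^2\,[x](t)<\infty.
\]

\medskip\noindent\textbf{The weights.}
Let $x\in\mathcal X$ with $\|x\|\leq1$. Define even functions on $\mathbb R$ by
\begin{align*}
\Phi_j(t)&=(1+1/j)\,2^{-j-1}e^{-|t|/2^j},&x_j(t)&=x(|t|)\chi(|t|/2^j),\\
T_j(t)&=\mathbf 1_J(j)\,\epsilon_02^{-j}(\gamma\psi^{q-1})(t/2^j),&b_j&=\Phi_j-\Phi_{j+1}-T_j-x_j,
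\end{align*}
where $x_j(t)=0$ for $|t|\notin I$. Since $[x_j]\leq C\|x\|j^{-2}2^{-j}\mathbf 1_{[2^{j-1},2^{j+1}]}$, we have
\begin{equation}\label{bj}
[b_j](t)\leq C2^{-j}(1+t/2^j)^{-4}\qquad(t>0).
\end{equation}
For two choices $x$ and $x'$, the difference of the functions $b_j$ satisfies \eqref{bj} with an extra factor $\|x-x'\|$.

Each edge $\ed$ receives a weight $W_\ed(t)$. In the cycle of level $j$, we give $q-1$ edges the weight $w_j$ and the last edge the weight $v_j$, where
\[
w_j(t)=2^{-j/q}\,\psi\Big(\frac t{j^22^j}\Big),\qquad v_j(t)=\frac{2^{q-1}}{q!}\,2^{j(q-1)/q}\,b_j(t).
\]
For $j\in J$, the edge $\ed_j$ has weight $G_j$, where
\[
G_j(t)=j^42^{-j/q}\psi(t/2^j),\qquad A_j(t)=\frac{\epsilon_0}{qm_j}\,j^{-4(q-1)}2^{-j/q}\gamma(t/2^j).
\]
These functions are normalized so that
\begin{equation}\label{AG}
q\,m_jA_jG_j^{q-1}=T_j.
\end{equation}
Finally, let $A=\sum_{j\in J}A_j$ and
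\begin{equation}\label{r}
r(n)=A(n)+\sum_\ed W_\ed(n)Y_\ed(n).
\end{equation}
The series converges absolutely and uniformly, since $\sum_jj^42^{-j/q}d_j<\infty$.

\subsection{A Detailed Proof of the Main Theorem}
\begin{proof}[Proof of Theorem \ref{neg}]\

\step1 We compute the mean of $r(n)^q$. For real $t>0$, put
\[
B(t)=\sum_\ed W_\ed(t)Y_\ed,\qquad M(t)=\E\big(A(t)+B(t)\big)^q.
\]
Then $\E r(n)^q=M(n)$ for integers $n\geq1$.

The $Z_u$ are independent and symmetric. So a monomial $\prod Y_\ed^{n_\ed}$ has mean zero unless the exponents of the edges at each vertex have an even sum. This forces the exponent of every $\ed_j$ to be even, and the exponents along each cycle to have the same parity. If the total degree is odd and at most $q$, the only possibility is the product of the $q$ edges of one cycle. In that product, write each $Y_\ed$ as $\frac12(Z_u\overline{Z_{u'}}+\overline{Z_u}Z_{u'})$. Only the two orientations of the cycle contribute, so the mean is $2^{1-q}$. Hence $\E B^m=0$ for odd $m<q$, and $\E B^q=q!\,2^{1-q}\sum_jw_j^{q-1}v_j$. We obtain
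\[
M(t)=\sum_jb_j(t)\,\psi\Big(\frac t{j^22^j}\Big)^{q-1}+\mathcal N(t),\qquad
\mathcal N=\sum_{\substack{0\leq m<q\\m\text{ even}}}\binom qmA^{q-m}\,\E B^m.
\]
For $t\geq2^{j_0}$ we have $\sum_jb_j=\Phi_{j_0}-\sum_jT_j-x$. Therefore
\begin{equation}\label{M}
M=\Phi_{j_0}-x+\mathcal E(x)\qquad\text{on }[2^{j_0},\infty),
\end{equation}
where $\mathcal E(x)=\mathcal E_1+\mathcal E_2$ is defined on $I$ by
\[
\mathcal E_1(t)=\sum_jb_j(t)\Big(\psi\Big(\frac t{j^22^j}\Big)^{q-1}-1\Big),\qquad\mathcal E_2=\mathcal N-\sum_jT_j.
\]

\step2 We solve the equation $x=\mathcal E(x)$. We claim that for $\|x\|,\|x'\|\leq1$,
\begin{equation}\label{contr}
\|\mathcal E(x)\|\leq\frac C{j_0},\qquad\|\mathcal E(x)-\mathcal E(x')\|\leq\frac C{j_0}\|x-x'\|.
\end{equation}
Let $t\in I$, so that $\ell\geq j_0-1$. We use repeatedly that $\sum_{j\geq1}j^a2^{-c|j-\ell|}\leq C_{a,c}\,\ell^a$ for $a\in\mathbb R$ and $c>0$.

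Since $\psi$ is even and $\psi(0)=1$, we have $[\psi^{q-1}-1](s)\leq Cs^2$. By \eqref{bj},
\[
[\mathcal E_1]\leq Ct^{-1}\sum_jj^{-4}\frac{(t/2^j)^3}{(1+t/2^j)^4}\leq Ct^{-1}\sum_jj^{-4}2^{-|j-\ell|}\leq Ct^{-1}\ell^{-4}.
\]

For $\mathcal E_2$, let $\omega_j=t^{-1/q}2^{-|j-\ell|/(2q)}$. Then
\[
[w_j]+[v_j]\leq Cj\,\omega_j,\qquad[G_j]\leq Cj^4\omega_j,\qquad[A_j]\leq Cj^{-4(q-1)}\omega_j.
\]
For $w_j$ and $t>2^j$, this follows from $[\psi](s)\leq Cs^{-1/2}$ and $\frac12-\frac1q\geq\frac1{2q}$. The other cases follow from \eqref{bj} and the decay of $\psi$ and $\gamma$. Summing over $j$, we get
\[
\sum_{\ed\text{ in a cycle}}[W_\ed]\leq C\ell\,t^{-1/q},\qquad\sum_{j\in J}[G_j]\leq C\ell^4t^{-1/q},\qquad\sum_{j\in J}[A_j]\leq C\ell^{-4(q-1)}t^{-1/q}.
\]
Expand $\mathcal N$ as a sum of products of $q$ factors, each of which is an $A_j$ or a $W_\ed$. By \eqref{khin} the coefficients are bounded. There are four kinds of terms.
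\begin{itemize}
\item The terms with $m\leq q-3$ contain at least three factors $A_j$. Their contribution to $[\mathcal E_2]$ is at most $Ct^{-1}\ell^{-12(q-1)+4(q-3)}\leq Ct^{-1}\ell^{-3}$.
\item The terms with $m=q-1$ that contain an edge of a cycle contribute at most $Ct^{-1}\ell^{-4(q-1)+1+4(q-2)}=Ct^{-1}\ell^{-3}$.
\item Consider the terms $A_{j_1}G_{j_2}\cdots G_{j_q}$ whose indices are not all equal. The indices are powers of $4$, so one of them lies outside $(\ell/2,3\ell/2)$. The sum of $j^4\omega_j$ over such $j$ is at most $C\ell^42^{-\ell/(8q)}t^{-1/q}$. So these terms contribute at most $Ct^{-1}\ell^{4q}2^{-\ell/(8q)}\leq Ct^{-1}\ell^{-3}$.
\item The remaining terms are $qm_jA_jG_j^{q-1}$. They cancel $\sum_jT_j$ by \eqref{AG}.
\end{itemize}
Thus $[\mathcal E(x)]\leq Ct^{-1}\ell^{-3}$, which is the first bound in \eqref{contr}.

Only the $b_j$ and the $v_j$ depend on $x$, and they do not occur in the terms of the fourth kind. To compare $\mathcal E(x)$ with $\mathcal E(x')$, we change these factors one at a time. By the remark after \eqref{bj}, the same estimates hold with an extra factor $\|x-x'\|$. This proves \eqref{contr}.

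For large $j_0$, the map $\mathcal E$ is therefore a contraction of the closed unit ball of $\mathcal X$. From now on $x$ is its fixed point. Then $\|x\|\leq C/j_0$, and \eqref{M} gives
\begin{equation}\label{mean}
\E r(n)^q=\Phi_{j_0}(n)\qquad(n\geq2^{j_0}).
\end{equation}

\step3 We show that $r$ is positive definite. The functions $w_j$, $G_j$ and $A_j$ have nonnegative Fourier transforms by the choice of $\psi$. To treat $v_j$, write $s=2^j\lambda$. Since $\hat\Phi_j(\lambda)=(1+1/j)/(1+s^2)$, we have
\[
\hat\Phi_j(\lambda)-\hat\Phi_{j+1}(\lambda)\geq\frac1{2j^2(1+s^2)}+\frac{3s^2}{(1+s^2)(1+4s^2)}.
\]
By \eqref{eps}, the second term is at least $\hat T_j(\lambda)$. The function $x_j$ is $C^2$ with compact support, and
\[
\|x_j\|_{L^1}\leq C\|x\|j^{-2},\qquad\|x_j''\|_{L^1}\leq C\|x\|j^{-2}4^{-j}.
\]
Hence $|\hat x_j(\lambda)|\leq C\|x\|j^{-2}/(1+s^2)$. We fix $j_0$ so large that $C\|x\|\leq1/2$ here. Then $\hat b_j\geq0$, and so $\hat v_j\geq0$.

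A continuous integrable function with nonnegative Fourier transform has an integrable Fourier transform. So, on $\mathbb Z$, each $A_j$ and each $W_\ed$ is the sequence of Fourier coefficients of a nonnegative even density. The same is true of $W_\ed Y_\ed$, because $Y_\ed$ is a positive combination of cosines. The masses of these densities add up to $r(0)<\infty$. Thus, for every choice of the angles, $r$ is positive definite and has a spectral density.

\step4 We estimate the fluctuations. Let $p\geq2$ be an integer and $N=2^p$. In this step $n$ runs over $N\leq n<2N$. We write $X\lesssim Y$ if $X\leq p^CY$, where $C$ does not depend on $p$, $n$, $\lambda$ or any other index. Put
\[
F(\lambda)=\sum_ne^{in\lambda}r(n)^q.
\]
We claim that
\begin{equation}\label{conc}
\|r(n)\|_{qp}\lesssim N^{-1/q},\qquad\|F(\lambda)-\E F(\lambda)\|_p\lesssim N^{-1/q}.
\end{equation}
The second bound will come from two applications of Rosenthal's inequality, a device familiar from the theory of $U$-statistics \cite{GLZ}.

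Let $\bar W_j$ be the maximum of $|A_j(n)|$ (if $j\in J$) and of $|W_\ed(n)|$ over all $n$ in the block and all edges of level $j$. Then $\bar W_j\leq Cj^42^{-j/q}\min(1,2^{j-p})$. Since $2/q<1$, it follows that
\begin{equation}\label{Wbar}
\sum_j\bar W_j\lesssim N^{-1/q},\qquad\sup_j\bar W_jd_j^{-1/2}\lesssim N^{-3/(2q)},\qquad\sup_j\bar W_jd_j^{-1}\lesssim N^{-2/q}.
\end{equation}
Together with \eqref{khin}, this proves the first bound in \eqref{conc}.

Enumerate the angles as $\theta_a$. Let $\E_a$ denote integration over $\theta_a$, and let $\Delta_a=1-\E_a$. For an angle of level $j$, put $y_a=N^{1/q}\bar W_jd_j^{-1/2}$. For $a\neq a'$, put
\[
y_{aa'}=y_ay_{a'}+\begin{cases}N^{1/q}\bar W_jd_j^{-1}&\text{if $\theta_a,\theta_{a'}$ belong to adjacent vertices of level $j$},\\0&\text{otherwise.}\end{cases}
\]
Level $j$ has at most $(q+2)d_j$ angles. So \eqref{Wbar} gives
\begin{equation}\label{y}
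\sum_ay_a^2\lesssim1,\qquad\sum_{a\neq a'}y_{aa'}^2\lesssim1,\qquad\sup_{a\neq a'}y_{aa'}\lesssim N^{-1/q}.
\end{equation}

Let $\nabla_a$ denote the change caused by replacing $\theta_a$ with an independent copy. The average of $\nabla_a$ over the copy is $\Delta_a$. If $\theta_a$ belongs to a vertex $u$ of level $j$, then
\[
|\nabla_ar(n)|\leq2\bar W_jd_j^{-1/2}\sum_{u'\sim u}|Z_{u'}(n)|,\qquad\text{so}\qquad\|\nabla_ar(n)\|_{qp}\lesssim N^{-1/q}y_a.
\]
Moreover, $|\nabla_a\nabla_{a'}r(n)|\leq4\bar W_j/d_j$ if the two angles belong to adjacent vertices, and this difference vanishes otherwise. Bilinear interpolation between the four resampled values of $r=r(n)$ shows that
\[
|\nabla_a\nabla_{a'}r^q|\leq C\max|r|^{q-1}\,|\nabla_a\nabla_{a'}r|+C\max|r|^{q-2}\,\max|\nabla_ar|\,\max|\nabla_{a'}r|,
\]
where the maxima are over the resampled configurations. Similarly, $|\nabla_ar^q|\leq q\max|r|^{q-1}|\nabla_ar|$. By H\"older's inequality,
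\begin{equation}\label{infl}
\|\Delta_a(r(n)^q)\|_p\lesssim y_a/N,\qquad\|\Delta_{a'}\Delta_a(r(n)^q)\|_p\lesssim y_{aa'}/N.
\end{equation}

The martingale Rosenthal inequality \cite{H} states that, for martingale differences $\zeta_i$ and $p\geq2$,
\[
\Big\|\sum\zeta_i\Big\|_p\leq Cp\Big\{\Big\|\Big(\sum\E\big[|\zeta_i|^2\,\big|\,\mathcal F_{i-1}\big]\Big)^{1/2}\Big\|_p+\Big(\sum\|\zeta_i\|_p^p\Big)^{1/p}\Big\}
\]
with an absolute constant $C$. We apply it to $H=\sum_ne^{in\lambda}H_n$ in two situations: $H_n=r(n)^q$ with $S=\emptyset$, and $H_n=\Delta_a(r(n)^q)$ with $S=\{a\}$. We reveal the angles one at a time, starting with those in $S$. The martingale difference at $a'\notin S$ is a conditional expectation of $\Delta_{a'}H$.

As a function of $\theta_{a'}$, the variable $\Delta_{a'}H_n$ is a trigonometric polynomial with frequencies $kn$, $0<|k|\leq q$. Each frequency occurs for at most $q$ values of $n$. Parseval's identity therefore gives $\E_{a'}|\Delta_{a'}H|^2\leq q\sum_n\E_{a'}|\Delta_{a'}H_n|^2$. By the inequalities of Jensen and Minkowski,
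\begin{equation}\label{ros}
\big\|H-\E[H\,|\,\theta_S]\big\|_p\lesssim\Big(\sum_{a'\notin S}\sum_n\|\Delta_{a'}H_n\|_p^2\Big)^{1/2}+\Big(\sum_{a'\notin S}\|\Delta_{a'}H\|_p^p\Big)^{1/p}.
\end{equation}
With $S=\emptyset$, and by \eqref{y} and \eqref{infl}, this gives
\begin{equation}\label{first}
\|F-\E F\|_p\lesssim N^{-1/2}+\Big(\sum_a\|\Delta_aF\|_p^p\Big)^{1/p}.
\end{equation}
The variable $F$ does not change when all the angles are rotated by the same amount. Hence $\E[F\,|\,\theta_a]$ is constant, and $\E[\Delta_aF\,|\,\theta_a]=0$. Also $\|\Delta_{a'}\Delta_aF\|_p\lesssim y_{aa'}$ by \eqref{infl}. So \eqref{ros} with $S=\{a\}$ gives
\[
\|\Delta_aF\|_p\lesssim N^{-1/2}\Big(\sum_{a'\neq a}y_{aa'}^2\Big)^{1/2}+\Big(\sum_{a'\neq a}y_{aa'}^p\Big)^{1/p}.
\]
We take the $\ell^p$ norm in $a$ and use \eqref{y}. Since $N^{1/p}=2$, we get
\[
\Big(\sum_a\|\Delta_aF\|_p^p\Big)^{1/p}\lesssim N^{-1/2}+\big(\sup y_{aa'}\big)^{1-2/p}\Big(\sum y_{aa'}^2\Big)^{1/p}\lesssim N^{-1/q}.
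\]
With \eqref{first}, this proves \eqref{conc}.

\step5 We choose the angles and prove parts 1 and 2. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree less than $2N$ is at most twice its maximum over $32N$ equally spaced points. The maximum of $32N$ random variables has $L^p$ norm at most $(32N)^{1/p}\leq12$ times the largest of their $L^p$ norms. So \eqref{conc} gives
\[
\E\Big(\max_{N\leq n<2N}|r(n)|+\sup_\lambda|F(\lambda)-\E F(\lambda)|\Big)\lesssim N^{-1/q}.
\]
By \eqref{mean}, $\sup_\lambda|\E F(\lambda)|=O(1/N)$. We multiply by $p^{-C}2^{p/q}$, with $C$ large, and sum over $p$. The sum has finite expectation. Hence we can fix the angles so that, for some $C$ and all $p\geq0$,
\begin{equation}\label{fixed}
\max_{2^p\leq n<2^{p+1}}|r(n)|+\sup_\lambda\Big|\sum_{2^p\leq n<2^{p+1}}r(n)^qe^{in\lambda}\Big|\leq C(p+1)^C2^{-p/q}.
\end{equation}

Take $0<\eta\leq1$ with $\eta\,r(0)\leq1/2$, and define
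\[
\rho(n)=\eta\,r(n)+\big(1-\eta\,r(0)\big)\mathbf 1_{\{n=0\}}.
\]
By Step 3, this is a covariance function with $\rho(0)=1$ and with a spectral density bounded below by $1/2$. Part 1 follows from \eqref{fixed}, because $|\rho_U|\leq\|U\|^2|\rho|^q$. We also see that $\rho\in\ell^{q+1}$.

Let $Q_p(\lambda)=\sum_{2^p\leq n<2^{p+1}}\rho_U(n)e^{in\lambda}$. We have $|\rho_U-c_q^2\rho^q|\leq\|U\|^2|\rho|^{q+1}$. So \eqref{fixed} gives
\[
\|Q_p\|_\infty\leq C\eta^q\|U\|^2(p+1)^C2^{-p/q},
\]
with $C$ independent of $U$ and $\eta$. Thus $g=\|U\|^2+2\operatorname{Re}\sum_pQ_p$ is continuous, and it is the spectral density of $\{U(X_t)\}$. For small $\eta$ it differs from $\|U\|^2$ by at most $\varepsilon\|U\|^2$. By Bernstein's inequality,
\[
|g(\lambda+h)-g(\lambda)|\leq2\sum_p\min(2,2^{p+1}h)\|Q_p\|_\infty\leq C\|U\|^2h^{1/q}\big(\log(1/h)\big)^C.
\]
The Fourier series of a H\"older continuous function converges uniformly, so $\sum_n\rho_U(n)=g(0)$. This proves part 2.

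\step6 We prove part 3. By Proposition \ref{crit}, it is enough to show that $\limsup\Lambda_N(q)>0$. Write $h\succeq h'$ if $h-h'$ is positive definite on $\mathbb Z$, and let $j\in J$. Every term of \eqref{r} is positive definite, so
\[
\rho\succeq\eta A_j\qquad\text{and}\qquad\rho\succeq\eta G_jY_{\ed_j}.
\]
As a function of the angles, $Y_{\ed_j}^{q-1}$ is a trigonometric polynomial with nonnegative coefficients and constant term $m_j$. Hence, for every choice of the angles, $Y_{\ed_j}(n)^{q-1}-m_j$ is a positive definite function of $n$. Products of positive definite functions are positive definite, so
\[
\rho^{q-1}\succeq\eta^{q-1}m_jG_j^{q-1}.
\]
Let $\Gamma'$ and $\Gamma''$ be the $N\times N$ Toeplitz matrices of $\eta A_j$ and $\eta^{q-1}m_jG_j^{q-1}$. Then $0\leq\Gamma'\leq\Gamma_1$ and $0\leq\Gamma''\leq\Gamma_{q-1}$ as quadratic forms. For positive semidefinite matrices, $\tr((PQ)^2)=\tr((Q^{1/2}PQ^{1/2})^2)$ is increasing in $P$, and by symmetry also in $Q$. Therefore
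\[
\Lambda_N(q)\geq N^{-2}\tr\big((\Gamma'\Gamma'')^2\big).
\]
Choose $\beta>0$ so that $\gamma\geq1/2$ and $\psi^{q-1}\geq1/2$ on $[-\beta,\beta]$, and take $N=\lfloor\beta2^j\rfloor$. All the entries of $\Gamma'$ and $\Gamma''$ are then positive. By \eqref{AG}, the product of any entry of $\Gamma'$ and any entry of $\Gamma''$ is at least $\eta^q\epsilon_02^{-j}/(4q)$. Consequently, for all large $j\in J$,
\[
\Lambda_N(q)\geq N^2\Big(\frac{\eta^q\epsilon_02^{-j}}{4q}\Big)^2\geq\Big(\frac{\eta^q\epsilon_0\beta}{8q}\Big)^2>0.\qedhere
\]
\end{proof}

\section{Consequences and Remarks}

Theorems \ref{pos} and \ref{neg} together give the exact threshold.

\begin{corollary}
Let $U$ have odd rank $q\geq3$, and let $0<\alpha\leq1$. In both the free and the classical case, the following are equivalent.
\begin{enumerate}
\item The central limit theorem holds for every $\{X_t\}$ with absolutely continuous spectral measure for which $\{U(X_t)\}$ has a strictly positive spectral density of class $C^\alpha$.
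\item $\alpha\geq1/q$.
\end{enumerate}
\end{corollary}

In particular, for sequences with a spectral density, $1/3$ is the smallest H\"older exponent of $g$ that guarantees the central limit theorem for all ranks at once.

For $U=P_q$, the function $g$ is the $q$-th convolution power of the spectral density of $\{X_t\}$. This gives a form of Bernstein's theorem for convolution powers.

\begin{corollary}
Let $q\geq3$ be odd, and let $f$ be a nonnegative even integrable function on the circle. If $f^{*q}$ agrees almost everywhere with a function in $C^\alpha$, where $1/q<\alpha\leq1$, then its Fourier series converges absolutely. This is false for every $\alpha<1/q$.
\end{corollary}
\begin{proof}
After normalizing $f$, the first statement is case 2 of Theorem \ref{pos}. In the example of Theorem \ref{neg} we have $\rho\notin\ell^q$, since otherwise Lemma \ref{block} would give $\Lambda_N(q)\to0$.
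\end{proof}

One case is not decided here: odd $q\geq3$, with $g$ of class exactly $C^{1/q}$ and $\mu$ not absolutely continuous. Lemma \ref{test} then shows only that the dyadic sums of $|\rho|^q$ are bounded. Our construction does not reach this case, because the masses of its components have to be summable.

\begin{thebibliography}{99}
\bibitem{A} M. Anshelevich: Appell polynomials and their relatives. Int. Math. Res. Not. 2004, 3469--3531 (2004).
\bibitem{AF} F. Avram, R. Fox: Central limit theorems for sums of Wick products of stationary sequences. Trans. Amer. Math. Soc. 330, 651--663 (1992).
\bibitem{BM} P. Breuer, P. Major: Central limit theorems for non-linear functionals of Gaussian fields. J. Multivariate Anal. 13, 425--441 (1983).
\bibitem{CS} D. Chambers, E. Slud: Central limit theorems for nonlinear functionals of stationary Gaussian processes. Probab. Theory Related Fields 80, 323--346 (1989).
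\bibitem{ChS} X. Chen, A. Seeger: Convolution powers of Salem measures with applications. Canad. J. Math. 69, 284--320 (2017).
\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a, J. Zinn: Exponential and moment inequalities for $U$-statistics. High Dimensional Probability II, Birkh\"auser, 13--38 (2000).
\bibitem{GS} L. Giraitis, D. Surgailis: CLT and other limit theorems for functionals of Gaussian processes. Z. Wahrsch. Verw. Gebiete 70, 191--212 (1985).
\bibitem{H} P. Hitczenko: Best constants in martingale version of Rosenthal's inequality. Ann. Probab. 18, 1656--1668 (1990).
\bibitem{HS} H.-C. Ho, T.-C. Sun: A central limit theorem for non-instantaneous filters of a stationary Gaussian process. J. Multivariate Anal. 22, 144--155 (1987).
\bibitem{KNPS} T. Kemp, I. Nourdin, G. Peccati, R. Speicher: Wigner chaos and the fourth moment. Ann. Probab. 40, 1577--1635 (2012).
\bibitem{K} T. W. K\"orner: On a theorem of Saeki concerning convolution squares of singular measures. Bull. Soc. Math. France 136, 439--464 (2008).
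\bibitem{MN} L. Maini, I. Nourdin: Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. Ann. Probab. 52 (2024); arXiv:2206.14458.
\bibitem{NP} I. Nourdin, G. Peccati: Normal Approximations with Malliavin Calculus. Cambridge University Press (2012).
\bibitem{NT} I. Nourdin, M. S. Taqqu: Central and non-central limit theorems in a free probability setting. J. Theoret. Probab. 27, 220--248 (2014).
\bibitem{NP05} D. Nualart, G. Peccati: Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab. 33, 177--193 (2005).
\bibitem{PT} G. Peccati, M. S. Taqqu: Wiener Chaos: Moments, Cumulants and Diagrams. Springer (2011).
\bibitem{S} T.-C. Sun: Some further results on central limit theorems for non-linear functions of a normal stationary process. J. Math. Mech. 14, 71--85 (1965).
\bibitem{W} Z. Wang: Central limit theorems for a stationary semicircular sequence in free probability. arXiv preprint (December 2017).
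\bibitem{Z} A. Zygmund: Trigonometric Series, Vol. I, second edition. Cambridge University Press (1959).
\end{thebibliography}
\end{document}
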